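\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Qo}{Q^{\circ}}
\newcommand{\PiQ}{\Pi_{\Qcal}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Ceff}{C_{\mathrm{eff}}}
\newcommand{\CeffW}{C_{\mathrm{eff},\Wcal}}
\newcommand{\CinfW}{C_{\infty,\Wcal}}
\newcommand{\epQ}{\varepsilon^{\mathrm{sq}}_{\Qcal}}
\newcommand{\epQF}{\varepsilon^{\mathrm{sq}}_{\Qcal,\Fcal}}
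\newcommand{\epsQ}{\varepsilon^{\mathrm{avg}}_{\Qcal}}
\newcommand{\epsW}{\varepsilon^{\mathrm{avg}}_{\Qcal,\Wcal}}
\newcommand{\epsstat}{\varepsilon_{\mathrm{stat}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lspan}{sp}

\title{Q* Approximation Schemes for Batch Reinforcement Learning:\\ A Short Proof by Paired Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear-in-horizon guarantees of \citet{xie2020q} for the batch reinforcement learning algorithms MSBO and MABO. Earlier proofs show that the empirical minimax objective tracks a population quantity. We skip that step: the optimality of the output makes one sample average nonpositive, and one tail of Bernstein's inequality then bounds its mean. The resulting lemma covers both algorithms. It gives the MABO bound with its original constants. For MSBO it leaves a difference of two squares, and one division gives the bound with half the original leading constant and no $n^{-1/4}$ terms. Both approximation errors are allowed throughout, and no result from reinforcement learning is imported.
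\end{abstract}

\section{Introduction}
We revisit the analysis of minimax algorithms that approximate $Q^\star$ from a fixed batch of transitions. \citet{xie2020q} showed that two such algorithms, MSBO and MABO, pay only one factor of $1/(1-\gamma)$ on their approximation and statistical errors. These guarantees are their Theorems~5 and~8, and both rest on a telescoping inequality, their Theorem~2.

The telescoping inequality is brief. Most of the work lies in bounding the Bellman error of the output, and for MSBO this part is imported from the proof of Theorem~17 of \citet{chen2019information}. Three features account for its length.

\paragraph{(A) Estimation of the Objective}
The proofs relate the empirical objective, which contains a maximum over a helper class, to a population error. They need a lower estimate at the output and an upper estimate at the best function in the class. For MSBO these take different forms, because the helper class may be misspecified. \emph{Can we analyze the minimizer without estimating the objective?}

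\paragraph{(B) Variance-to-Error Conversion}
The fast rate of MSBO comes from variance bounds that involve the unknown errors themselves. This dependence is removed by solving several quadratic inequalities, or by a weighted AM--GM inequality whose weight is tuned afterwards. \emph{Can it be made to cancel?}

\paragraph{(C) Two Separate Analyses}
The squared loss of MSBO and the average loss of MABO are handled by different arguments. \emph{Does one argument give both theorems without a loss in the constants?}

\medskip
The answer to each question is yes. We pair the loss of the output with the loss of a comparator \emph{before} applying concentration (Section~\ref{sec:core}). For MSBO, the paired loss has mean $p^2-q^2$, where $p$ dominates the Bellman error of the output and $q$ is dominated by the approximation error. Its $L^2$ norm is at most a multiple of $p+q$, so dividing by $p+q$ bounds $p-q$ (Section~\ref{sec:msbo}). For MABO, the same lemma produces the original statistical term by substitution (Section~\ref{sec:mabo}). Table~\ref{tab:proofs} summarizes the differences.

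\begin{table}[t]
\centering\small
\caption{Three proofs of the MSBO guarantee. The second is described in Section~\ref{sec:shortest}.}
\label{tab:proofs}
\medskip
\begin{tabular}{|p{3.7cm}|p{6cm}|p{4.4cm}|}\hline
\textbf{Proof} & \textbf{Use of concentration} & \textbf{Treatment of the variance}\\\hline
\citet{xie2020q}, via \citet{chen2019information} & Separate bounds for the terms of an error decomposition & Successive quadratic inequalities\\\hline
Uniform deviation & Both tails, then upper and lower estimates of the objective & AM--GM with a tuned weight\\\hline
This paper & One tail of a paired loss, in a lemma that also covers MABO & One division\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
The setting is that of \citet{xie2020q}.

\subsection{Markov Decision Processes}
An MDP has finite state and action spaces $\Scal$ and $\Acal$, transition kernel $P$, reward function $R:\Scal\times\Acal\to[0,R_{\max}]$, discount $\gamma\in[0,1)$ and initial distribution $d_0$. Put $\Vmax=R_{\max}/(1-\gamma)>0$. A policy $\pi$, started from $d_0$, has return and occupancy
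\[
J(\pi)=\E_\pi\sum_{t\ge0}\gamma^t r_t,
\qquad
d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi[s_t=s,\,a_t=a].
\]
For $Q:\Scal\times\Acal\to\mathbb R$, let $\pi_Q$ be its greedy policy under a fixed tie-breaking rule, and let
\[
(\Tcal Q)(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\Big[\max_{a'}Q(s',a')\Big].
\]

\subsection{Batch Value-Function Approximation}
\paragraph{Data}
The dataset $\Dcal$ holds $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$, where $\mu$ has full support. For a function $Z$ of a transition, $\E_\Dcal[Z]$ is its sample average, $\E_\mu[Z]$ is its mean on a fresh transition, and $\|Z\|=\E_\mu[Z^2]^{1/2}$. The importance weight of $\pi$ is $w_\pi=d_\pi/\mu$. We fix $\delta\in(0,1)$.

\paragraph{Function Classes}
All classes are finite. The algorithms select a function from $\Qcal\subset[0,\Vmax]^{\Scal\times\Acal}$ and compete with $\PiQ=\{\pi_Q:Q\in\Qcal\}$. The regression target of $Q\in\Qcal$ is $y_Q=r+\gamma\max_{a'}Q(s',a')$. It satisfies
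\begin{equation}\label{eq:target}
0\le y_Q\le\Vmax,\qquad \E_\mu[y_Q\mid s,a]=(\Tcal Q)(s,a).
\end{equation}

\paragraph{Bernstein's Inequality}
Our only outside tool is the following standard bound \citep[Chapter~2]{boucheron2013}. If $Z$ is fixed, $|Z|\le b$ and $L>0$, then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:bernstein}
\E_\mu[Z]\le\E_\Dcal[Z]+\|Z\|\sqrt{\frac{2L}{n}}+\frac{2bL}{3n}.
\end{equation}
Appendix~\ref{app:bernstein} recalls its derivation so that the constants can be checked.

\section{Related Work}
\paragraph{Linear-in-horizon Bounds}
Lemma~\ref{lem:tele} below is Theorem~2 of \citet{xie2020q}, whose sup-norm ancestor is due to \citet{williams1993}. Our proof is their telescoping argument, written as the reward-shaping identity of \citet{ng1999}, and we claim no new idea for it. \citet{xi2026} recently proved that the resulting $(1-\gamma)^{-2}$ dependence of the sample complexity is optimal under realizability, completeness and concentrability.

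\paragraph{MSBO}
The objective goes back to \citet{antos2008}, and its fast rate to \citet{chen2019information}. The usual later treatment first bounds the deviation of the empirical objective. For policy evaluation, see \citet{xie2021pessimism} and the outline in \citet[Section~3.2]{jiang2025}. \citet{duan2021} prove episodic oracle inequalities for the Bellman error with leading constant one, so that feature of our bound is not new. Their fast rate uses local Rademacher complexities and an additional coverage assumption. \citet{zanette2023} gives a localized analysis of policy evaluation under exact realizability.

\paragraph{MABO}
The original proof combines a two-sided uniform deviation bound with the linearity of the loss in the weight. \citet{uehara2021} use a compact version of the deviation argument for policy evaluation. We keep the linearity step of \citet{xie2020q} and replace the deviation argument.

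\paragraph{Origins of the Ingredients}
Applying Bernstein's inequality to a difference of losses is classical for ordinary risk minimization \citep[e.g.,][]{barron1991}. So are the moment calculations in Eq.~\eqref{eq:moments}, versions of which appear in \citet{chen2019information}. Bounding an inner maximum from below by a data-independent test function is also known \citep{dikkala2020,zanette2023}. Our contribution is to put that test function and the comparator's empirical best response into the same random variable, and to observe the cancellation that follows.

\section{Telescoping and Paired Comparison}\label{sec:core}
Two lemmas carry the analysis. The first converts Bellman error into performance loss.

\begin{lemma}[Telescoping]\label{lem:tele}
Every policy $\pi$ and every $Q:\Scal\times\Acal\to\mathbb R$ satisfy
\[
(1-\gamma)\big(J(\pi)-J(\pi_Q)\big)\le\E_\mu\big[(w_\pi-w_{\pi_Q})(\Tcal Q-Q)\big].
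\]
\end{lemma}
\begin{proof}
Let $v(s)=\max_aQ(s,a)$. On every trajectory,
$\sum_t\gamma^tr_t-v(s_0)=\sum_t\gamma^t\big(r_t+\gamma v(s_{t+1})-v(s_t)\big)$. Taking expectations under $\pi$ gives
\[
(1-\gamma)\big(J(\pi)-\E_{d_0}[v]\big)=\E_{d_\pi}\big[(\Tcal Q)(s,a)-v(s)\big]\le\E_\mu\big[w_\pi(\Tcal Q-Q)\big].
\]
For the greedy policy $\pi_Q$ this is an equality. Subtract that equality.
\end{proof}

The second lemma contains all of the statistical argument.

\begin{lemma}[Paired comparison]\label{lem:pair}
For $Q\in\Qcal$ and $g$ in a finite set $\Gcal$, let $\psi(Q,g)$ be a function of a transition with $|\psi(Q,g)|\le B$, and let
\begin{equation}\label{eq:minimax}
\Qhat\in\argmin_{Q\in\Qcal}\ \max_{g\in\Gcal}\ \E_\Dcal[\psi(Q,g)].
\end{equation}
Before seeing the data, fix a comparator $\Qo\in\Qcal$ and a witness $g_Q\in\Gcal$ for each $Q\in\Qcal$. Put $L=\ln(|\Qcal||\Gcal|/\delta)$. With probability at least $1-\delta$, some $g\in\Gcal$ satisfies
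\[
\E_\mu[\psi(\Qhat,g_{\Qhat})]-\E_\mu[\psi(\Qo,g)]
\le\Big(\|\psi(\Qhat,g_{\Qhat})\|+\|\psi(\Qo,g)\|\Big)\sqrt{\frac{2L}{n}}+\frac{4BL}{3n}.
\]
\end{lemma}
\begin{proof}
By a union bound, with probability at least $1-\delta$, Eq.~\eqref{eq:bernstein} holds with $b=2B$ for all $|\Qcal||\Gcal|$ functions $Z_{Q,g}=\psi(Q,g_Q)-\psi(\Qo,g)$. Take $g$ to maximize $\E_\Dcal[\psi(\Qo,g)]$. Then
\[
\E_\Dcal[\psi(\Qhat,g_{\Qhat})]\le\max_{g'\in\Gcal}\E_\Dcal[\psi(\Qhat,g')]\le\E_\Dcal[\psi(\Qo,g)],
\]
so $\E_\Dcal[Z_{\Qhat,g}]\le0$. Eq.~\eqref{eq:bernstein} for $Z_{\Qhat,g}$ and the triangle inequality give the claim.
\end{proof}

\section{Minimax Squared Bellman Optimality Error (MSBO)}\label{sec:msbo}
MSBO is the rule in Eq.~\eqref{eq:minimax} with a helper class $\Gcal=\Fcal\subset[0,\Vmax]^{\Scal\times\Acal}$ and the loss
\[
\psi(Q,f)=(Q-y_Q)^2-(f-y_Q)^2=(Q-f)(Q+f-2y_Q).
\]
Its guarantee involves a concentrability coefficient and two approximation errors:
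\[
\Ceff=\max_{\pi\in\PiQ}\|w_\pi\|^2,\qquad
\epQ=\min_{Q\in\Qcal}\|Q-\Tcal Q\|^2,\qquad
\epQF=\max_{Q\in\Qcal}\min_{f\in\Fcal}\|f-\Tcal Q\|^2.
\]

\begin{theorem}[Guarantee for MSBO]\label{thm:msbo}
With probability at least $1-\delta$, the output $\Qhat$ of MSBO satisfies
\[
\max_{\pi\in\PiQ}J(\pi)-J(\pi_{\Qhat})
\le\frac{\sqrt{2\Ceff}}{1-\gamma}\left(\sqrt{\epQ+\epQF}+5\Vmax\sqrt{\frac{\ln(|\Qcal||\Fcal|/\delta)}{n}}\right).
\]
\end{theorem}

\subsection{Error Terms and Horizon Dependence}
Write $u=\Vmax\sqrt{\ln(|\Qcal||\Fcal|/\delta)/n}$. Theorem~5 of \citet{xie2020q} bounds the same loss, under the same assumptions, by
\[
\frac{2\sqrt{2\Ceff}}{1-\gamma}\Big(\sqrt{\epQ}+\sqrt{\epQF}\Big)+\frac{\sqrt{\Ceff}}{1-\gamma}\,O(u)
\]
plus two nonnegative terms of order $n^{-1/4}$. Since $\sqrt{x+y}\le\sqrt x+\sqrt y$, Theorem~\ref{thm:msbo} implies it. When both approximation errors vanish, the loss is at most $\varepsilon\Vmax$ as soon as
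\[
n\ge\frac{50\,\Ceff\ln(|\Qcal||\Fcal|/\delta)}{\varepsilon^2(1-\gamma)^2}.
\]

\subsection{Proof of Theorem~\ref{thm:msbo}}
By Eq.~\eqref{eq:target}, we have $|\psi|\le\Vmax^2$, and the two expressions for $\psi$ give, respectively,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E_\mu[\psi(Q,f)]&=\|Q-\Tcal Q\|^2-\|f-\Tcal Q\|^2,\\
\|\psi(Q,f)\|&\le2\Vmax\|Q-f\|\le2\Vmax\big(\|Q-\Tcal Q\|+\|f-\Tcal Q\|\big).
\end{aligned}
\end{equation}
Apply Lemma~\ref{lem:pair} with $\Qo$ attaining $\epQ$ and with the witness $f_Q\in\Fcal$ nearest to $\Tcal Q$. For the $f\in\Fcal$ that it provides, define $p,q\ge0$ by
\[
p^2=\|\Qhat-\Tcal\Qhat\|^2+\|f-\Tcal\Qo\|^2,
\qquad
q^2=\|\Qo-\Tcal\Qo\|^2+\|f_{\Qhat}-\Tcal\Qhat\|^2.
\]
These four norms sum to at most $\sqrt2\,(p+q)$. By Eq.~\eqref{eq:moments}, the lemma therefore yields
\[
p^2-q^2\le4u\,(p+q)+\tfrac43u^2.
\]
If $p+q\ge\frac43u$, dividing by $p+q$ gives $p-q\le5u$. Otherwise $p-q\le5u$ holds trivially. Hence
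\[
\|\Qhat-\Tcal\Qhat\|\le p\le q+5u\le\sqrt{\epQ+\epQF}+5u.
\]
Importance weights are nonnegative, so $\|w_\pi-w_{\pi_{\Qhat}}\|^2\le\|w_\pi\|^2+\|w_{\pi_{\Qhat}}\|^2\le2\Ceff$ for every $\pi\in\PiQ$. Lemma~\ref{lem:tele} and Cauchy--Schwarz finish the proof. \qed

\section{Minimax Average Bellman Optimality Error (MABO)}\label{sec:mabo}
Given a class of weights $\Wcal\subset\mathbb R^{\Scal\times\Acal}$, MABO minimizes $\max_{w\in\Wcal}|\E_\Dcal[w\,(y_Q-Q)]|$ over $Q\in\Qcal$. This is the rule in Eq.~\eqref{eq:minimax} with
\[
\Gcal=\Wcal\cup(-\Wcal),\qquad\psi(Q,w)=w\,(y_Q-Q).
\]
Let $\lspan(\Wcal)=\{\sum_{w\in\Wcal}\alpha_ww:\sum_w|\alpha_w|\le1\}$, which is the convex hull of $\Gcal$. Put $\CeffW=\max_{w\in\Wcal}\|w\|^2$ and $\CinfW=\max_{w\in\Wcal}\|w\|_\infty$.

\begin{theorem}[Guarantee for MABO]\label{thm:mabo}
With probability at least $1-\delta$, the output $\Qhat$ of MABO satisfies
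\[
\max_{\pi\in\PiQ}J(\pi)-J(\pi_{\Qhat})\le\frac{2}{1-\gamma}\big(\epsQ+\epsW+\epsstat\big),
\]
where
\begin{align*}
\epsQ&=\min_{Q\in\Qcal}\max_{w\in\Wcal}\big|\E_\mu[w\,(\Tcal Q-Q)]\big|,\\
\epsW&=\max_{\pi\in\PiQ}\ \inf_{w\in\lspan(\Wcal)}\ \max_{Q\in\Qcal}\big|\E_\mu[(w_\pi-w)(\Tcal Q-Q)]\big|,\\
\epsstat&=2\Vmax\sqrt{\frac{2\CeffW\ln(2|\Qcal||\Wcal|/\delta)}{n}}+\frac{4\CinfW\Vmax\ln(2|\Qcal||\Wcal|/\delta)}{3n}.
\end{align*}
\end{theorem}

\subsection{Error Terms}
This is Theorem~8 of \citet{xie2020q}, with identical error terms and constants. The two summands of $\epsstat$ are the two summands in Lemma~\ref{lem:pair}.

\subsection{Proof of Theorem~\ref{thm:mabo}}
By Eq.~\eqref{eq:target}, we have $|\psi|\le\CinfW\Vmax$, $\|\psi\|\le\Vmax\sqrt{\CeffW}$ and $\E_\mu[\psi(Q,w)]=\E_\mu[w\,(\Tcal Q-Q)]$. Let $N(Q)$ be the maximum of this mean over $w\in\Gcal$. Apply Lemma~\ref{lem:pair} with witnesses attaining $N(Q)$ and with $\Qo$ minimizing $N$. Since $|\Gcal|\le2|\Wcal|$, it gives
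\[
N(\Qhat)\le N(\Qo)+\epsstat=\epsQ+\epsstat.
\]
By linearity, $|\E_\mu[w\,(\Tcal\Qhat-\Qhat)]|\le N(\Qhat)$ for all $w\in\lspan(\Wcal)$. For $\pi\in\PiQ$, write $w_\pi=(w_\pi-w)+w$ and take the infimum over such $w$ to obtain
\[
\big|\E_\mu[w_\pi(\Tcal\Qhat-\Qhat)]\big|\le\epsW+N(\Qhat).
\]
Use this for both policies in Lemma~\ref{lem:tele}. \qed

\section{Further Comparisons and Discussions}

\subsection{The Shortest Earlier Argument}\label{sec:shortest}
The original MSBO proof is not the shortest available. The shortest we know of is the folklore uniform-deviation argument, which in this setting starts from Eq.~\eqref{eq:moments} and takes four steps.
\begin{enumerate}
\item Apply both tails of Bernstein's inequality to every $\psi(Q,f)$.
\item Use AM--GM with a weight $\eta\in(0,1)$ to bound each deviation by $\eta(\|Q-\Tcal Q\|^2+\|f-\Tcal Q\|^2)+\kappa$, where $\kappa$ is of order $\Vmax^2\ln(2|\Qcal||\Fcal|/\delta)/(\eta n)$.
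\item Pass each side through the maximum over $f$ to get, for every $Q$,
\[
(1-\eta)\|Q-\Tcal Q\|^2-(1+\eta)\epQF-\kappa\le\max_{f\in\Fcal}\E_\Dcal[\psi(Q,f)]\le(1+\eta)\|Q-\Tcal Q\|^2+\kappa.
\]
\item Chain the lower estimate at $\Qhat$ with the upper estimate at $\Qo$, and choose $\eta$ to reach the required leading constant.
\end{enumerate}
Our proof uses one tail, has no weight to tune, and needs neither estimate in the third step. It also needs no control of the data-dependent helper $f$. The error $\|f-\Tcal\Qo\|^2$ enters the mean of the paired loss with the same sign as the Bellman error of $\Qhat$, so it is simply part of $p^2$.

For MABO alone, a compactly written deviation argument is about as short as ours. The saving there is that no second statistical argument is needed.

\subsection{Sharpness of the Leading Constant}
The shorter proof loses nothing in the approximation term of Theorem~\ref{thm:msbo}: its numerical constant cannot be lowered. The following example is not used in the proofs above, and is verified in Appendix~\ref{app:sharp}.

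\begin{proposition}\label{prop:sharp}
Let $\gamma\in[1/2,1)$ and let $\alpha,\beta\ge0$, not both zero. There is an instance with $\epQ=\alpha^2$, $\epQF=\beta^2$ and $\Ceff=2$ in which, for every dataset, some minimizer $\Qhat$ of the MSBO objective satisfies
\[
\max_{\pi\in\PiQ}J(\pi)-J(\pi_{\Qhat})=\frac{\sqrt{2\Ceff}}{1-\gamma}\sqrt{\epQ+\epQF}.
\]
\end{proposition}

\section{Conclusions}
Both guarantees of \citet{xie2020q} follow from a telescoping sum and a one-sided Bernstein bound on a paired loss. Pairing removes the need to estimate the minimax objective, and for the squared loss it reduces the fast-rate analysis to factoring $p^2-q^2$.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{The Constants in Bernstein's Inequality}\label{app:bernstein}
This is the textbook derivation of Eq.~\eqref{eq:bernstein}. Let $\sigma=\|Z\|$, and assume $\sigma>0$, since the claim is otherwise trivial. For $k\ge2$ we have $\E_\mu|Z|^k\le\sigma^2b^{k-2}$ and $k!\ge2\cdot3^{k-2}$. Expanding the exponential and using $\ln x\le x-1$ gives
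\[
\ln\E_\mu[e^{-\lambda Z}]\le-\lambda\,\E_\mu[Z]+\frac{\lambda^2\sigma^2}{2(1-\lambda b/3)}\qquad(0<\lambda<3/b).
\]
For $t>0$, the exponential Markov inequality with $\lambda=t/(\sigma^2+bt/3)$ yields
\[
\Pr\big[\E_\mu[Z]-\E_\Dcal[Z]\ge t\big]\le\exp\Big(-\frac{nt^2}{2\sigma^2+2bt/3}\Big).
\]
The choice $t=\sigma\sqrt{2L/n}+2bL/(3n)$ satisfies $nt^2\ge L\,(2\sigma^2+2bt/3)$, so the right side is at most $e^{-L}$.

\section{An Instance Attaining the Leading Constant (Proposition~\ref{prop:sharp})}\label{app:sharp}
Let $\rho=\sqrt{\alpha^2+\beta^2}$. Take one state, two actions, uniform $\mu$, rewards $R=(2\rho,0)$ and $R_{\max}=3\rho$. Break greedy ties toward the second action. With scalars denoting constant functions, let
\[
Q_1=R+\frac{2\gamma\rho+\alpha}{1-\gamma},\qquad Q_2=\frac{\rho}{1-\gamma},\qquad
\Qcal=\{Q_1,Q_2\},\qquad\Fcal=\{\Tcal Q_1,\ \Tcal Q_2+\beta\}.
\]
Here $\Tcal Q=R+\gamma\max_aQ(a)$, so
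\[
\Tcal Q_1-Q_1=-\alpha,\qquad\Tcal Q_2-Q_2=(\rho,-\rho),\qquad
\Tcal Q_1-\Tcal Q_2=\frac{\gamma(\rho+\alpha)}{1-\gamma}\ge\beta.
\]
It follows that both classes take values in $[0,\Vmax]$, that $\epQ=\alpha^2$, and that $\epQF=\beta^2$. The two greedy policies have weights $(2,0)$ and $(0,2)$, so $\Ceff=2$.

Transitions are deterministic, so $y_Q=\Tcal Q$ on every sample. Each squared residual in the objective is the same at both actions. On every dataset the objective therefore equals $\alpha^2$ at $Q_1$ and $\rho^2-\beta^2=\alpha^2$ at $Q_2$. Thus $Q_2$ is a minimizer, and $J(\pi_{Q_1})-J(\pi_{Q_2})=2\rho/(1-\gamma)$, as claimed. \qed

\end{document}
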